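# How Far Does a Loss of Control Spread? Quarantine Laws for Linear Networks with Bounded Actuators

Claude

*Autonomous unpublished manuscript*

## Abstract

When a network loses control of an actuator that is $\rho$ times stronger than the healthy ones, nearby nodes may be unable to stay at equilibrium. We ask whether the damage can be *quarantined*: starting from rest, with the attacked node known, a finite zone must stay bounded and all other nodes exactly at zero. We study infinite linear networks of bounded degree. Under local controllability and a marginal stability condition, every amplitude can be quarantined if and only if the lost actuator excites no summable undamped mode. We then consider heterogeneous swing networks with uniformly strictly passive damping. If the graph has polynomial growth and the unactuated buses form bounded clusters, the smallest zone has $\Theta(\rho)$ buses. At least $\rho$ actuated buses must lie in or next to any zone, and a static local feedback achieves a zone containing at most $(1+o(1))\rho$ of them. This zone is essentially a divisible sandpile cluster. If all buses are actuated, $\rho^{2+o(1)}$ buses suffice on every graph, and lightly damped trees show that the exponent $2$ is optimal. On the uniform planar lattice with all buses actuated, the optimal radius is asymptotic to $\sqrt{\rho/\pi}$ with damping, but has order between $\rho$ and $\rho\log\rho$ without it.

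## 1 Introduction

A cyber-attack or a software fault can make an actuator produce arbitrary inputs within its full range. Resilience theory asks what the remaining actuators can still achieve [2]. In a network, the main concern is that one such malfunction spreads to nodes that are themselves healthy.

Bouvier, Nandanoori and Ornik [1] studied this spread for linear networks with amplitude-bounded inputs. They give sufficient conditions for stabilizing the healthy nodes when these are fully actuated and the attack is weak enough. For underactuated networks they obtain norm bounds, whose hypothesis fails by seven orders of magnitude on the sparse IEEE 39-bus system. Their microgrid simulation shows something that such bounds cannot capture: the attacked generator and its neighbor miss their reference, while the other two generators are unaffected. This paper studies that phenomenon. When an attack is too strong for all healthy nodes to be saved, can we save all but a few, and how many must be given up?

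Without amplitude bounds this is a disturbance decoupling problem [3], in which the strength of the attack plays no role. Work [4] minimizes the number of actuators needed for such a decoupling in swing networks. The closest framework to ours is system level synthesis, which designs closed-loop responses supported near the disturbance [5]. Input bounds are included in [6] through a convex program for a prescribed region, and in [7] through nonlinear controllers. These are design methods. We know of no earlier characterization of when a region exists for every amplitude, nor of sharp laws for its size. Our results are related in spirit to the dimension-dependent limits on coherence in [8], and to the link between localized eigenvectors and fragility in [9].

We make three contributions.

1. We give a *necessary and sufficient condition* for quarantining every amplitude in locally controllable, marginally stable networks, which may be underactuated (Theorem 2).
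2. We *determine the size of the zone* in damped swing networks. It is linear in the amplitude under polynomial growth and bounded unactuated clusters (Theorem 3). With all buses actuated, the worst exponent over all networks is $2$ (Theorem 4 and Section 5.3).
3. We show that *removing the damping squares the radius* of the zone on the uniform planar lattice, up to a logarithm (Corollary 2 and Theorem 5).

Our lower bounds hold even for nonlinear controllers that know the whole attack in advance. Our upper bounds use causal linear controllers.

Section 2 states the problems. Section 3 treats the existence of zones and Section 4 their size. Section 5 gives examples, and Appendix A contains supporting lemmata.

*Notation:* We write $i\sim j$ for neighbors, $\operatorname{dist}$ for the graph distance and $\mathbb B(i,r)$ for its closed balls. For a set of nodes $S$, the set $S^+$ consists of $S$ and its neighbors, and $\mathbf 1_S$ is the indicator of $S$ or multiplication by it. Coordinate vectors are denoted $e_i$. The $\ell^r$ norm over all scalar coordinates is $\|\cdot\|_r$, and vector inequalities are entrywise. The imaginary unit is $\mathrm i$, and $*$ is convolution on $[0,\infty)$. The constant $c$ may change from line to line.

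## 2 Network preliminaries

Consider an infinite connected graph with degrees at most $\Delta$, whose nodes follow

$$\dot x_i=A_{ii}x_i+\sum_{j\sim i}A_{ij}x_j+B_iu_i+C_iw,\qquad x_i(0)=0. \tag{1}$$

The dimensions and norms of the blocks are uniformly bounded. A control is *admissible* if its scalar components are measurable with values in $[-1,1]$. One node $o$ has lost an actuator, which produces a measurable input $w(t)\in[-\rho,\rho]$. Thus $C_i=0$ for $i\ne o$. The designer knows $o$ and $\rho$ and, as in [1], the controller may read $w$ in real time. We abbreviate (1) as $\dot X=AX+Bu+Cw$, where $A$ is bounded on every $\ell^r$.

**Definition 1.** A finite set $S\ni o$ is a *quarantine zone* for amplitude $\rho$ if for every $w$ with $|w|\le\rho$ there are an admissible control and a bounded solution of (1) with $x_i\equiv0$ for all $i\notin S$. The least cardinality of a zone is $N(\rho)$, with $N(\rho)=\infty$ if there is none.

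Such a solution has $B_iu_i=0$ outside $S^+$, so only the equations on $S^+$ matter. A zone therefore works in every finite network that has the same equations there and in which $S$ has no other neighbor. The infinite graph only serves to make the results independent of the network size.

**Remark 1.** Suppose that such a finite network can be steered to zero from any state by admissible controls when $w=0$. Design one of our linear controllers, viewed as a map from $w$ to $u$, for an amplitude $\rho'>\rho$. It leaves a fraction $1-\rho/\rho'$ of every actuator unused. By linearity this fraction suffices to remove any initial state in finite time. The nodes outside $S$ are then resiliently stabilizable in the sense of [1], and they remain at zero afterwards.

**Problem 1.** Under what conditions is $N(\rho)$ finite for every $\rho$?

**Problem 2.** How fast must a quarantine zone grow with $\rho$?

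## 3 Existence of quarantine zones

### 3.1 Background results

We need a classical fact on almost periodic functions, see [10].

**Theorem 1** (Fréchet, Bohr)**.** Let $f$ be bounded and continuous on $[0,\infty)$, and assume that its translates $f(\cdot+a)$, $a\ge0$, form a totally bounded set for the uniform norm. Then $f$ is the sum of an almost periodic function and a function tending to $0$. If moreover $\frac1T\int_0^Te^{\mathrm i\omega t}f(t)\,dt\to0$ for every real $\omega$, the almost periodic part is zero.

### 3.2 A necessary and sufficient condition

We start with an obstruction that holds for every network (1).

**Proposition 1.** Let $S$ be a zone for amplitude $\rho$. Let $\omega\in\mathbb R$, and let the complex sequence $v$ satisfy $(A^\top v)_i=\mathrm i\omega v_i$ for all $i\in S$. Then

$$\rho\,|C^\top v|\le\sum_{i\in S^+}\|B_i^\top v_i\|_1. \tag{2}$$

*Proof.* Take $w(t)=\rho\operatorname{sign}\cos\omega t$, and let $u,X$ be given by Definition 1. Choose $T_n\to\infty$ such that $\bar f:=\lim\frac1{T_n}\int_0^{T_n}e^{-\mathrm i\omega t}f(t)\,dt$ exists for all states and inputs in $S^+$. Let $\lambda=2/\pi$ if $\omega\neq0$, and $\lambda=1$ otherwise. Then $\bar w=\lambda\rho$, and $|\bar f|\le\lambda$ for every real signal bounded by $1$. Since $X$ is bounded, integration by parts gives $(\mathrm i\omega I-A)\bar X=B\bar u+\lambda\rho C$. Multiply by $v^\top$. The left side vanishes because $\bar X$ is supported in $S$, and (2) follows. ∎

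The converse needs two assumptions. The first says that unbounded actuators could remove any perturbation locally, as in [5].

**Assumption 1** (local controllability)**.** There are $r_0,c_0$ with the following property. For every coordinate vector $e_a$ of a node $i$, some input $k^a$ with $\int_0^1\|k^a\|_1dt\le c_0$ steers $\dot\xi^a=A\xi^a+Bk^a$ from $\xi^a(0)=e_a$ to $\xi^a(1)=0$, while $\xi^a$ and $k^a$ vanish outside $\mathbb B(i,r_0)$.

This holds, for instance, if the pairs $(A_{ii},B_i)$ lie in a compact set of controllable pairs and $A_{ij}=B_iF_{ij}$ for $j\sim i$, with bounded $F_{ij}$. Node $i$ then steers itself while its neighbors cancel the coupling. This is the structure of [1, Proposition 3(b)].

**Assumption 2** (marginal stability)**.** There is a nonzero real polynomial $\psi$, with no root in the open right half-plane, such that $c_1:=\sup_{t\ge0}\|\psi(A)e^{At}C\|_\infty<\infty$.

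For $\psi=1$ this says that the free impulse response is bounded. For $\psi(s)=s$ it only bounds its rate of change. The example $A=B=I$ shows that the next theorem needs some stability assumption.

**Theorem 2.** Under Assumptions 1 and 2, the following statements are equivalent.

(a) $N(\rho)<\infty$ for every $\rho$.

(b) Every amplitude can be quarantined by a causal controller $u=k*w$, where $k$ is integrable and supported on finitely many nodes and a bounded time interval.

(c) $C^\top v=0$ for every $v\in\ell^1$ such that $A^\top v=\mathrm i\omega v$ for some $\omega\in\mathbb R$.

*Proof.* Clearly (b) implies (a). If $v\in\ell^1$, the right side of (2) is bounded independently of $S$, so (a) implies (c). We now assume (c) and prove (b).

Let $E$ be the Banach space of families $(\phi_a)$, indexed by the scalar state coordinates, such that $\phi_a\in L^1(0,\infty)$ and $\|\phi_a\|_{L^1}\to0$. Its norm is $\sup_a\|\phi_a\|_{L^1}$, and its dual consists of the families $p$ with $\sum_a\|p_a\|_{L^\infty}<\infty$. Let $\mathcal E\subset E$ be the affine set of all residuals $\dot\xi-A\xi$, where $\xi$ is $C^1$, satisfies $\xi(0)=C$, and is supported on finitely many nodes and a bounded time interval. Steps 1 to 3 show by contradiction that $0$ lies in the closure of $\mathcal E$.

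*Step 1: a dual trajectory.* Otherwise, the Hahn–Banach theorem gives $p\in E^*$ with $\int_0^\infty p^\top\phi\,dt=-1$ for all $\phi\in\mathcal E$. Perturbing $\xi$ by test functions shows that $\dot p=-A^\top p$ in every coordinate. Integration by parts then gives $C^\top p(0)=1$.

The path $p$ stays in $\mathcal K:=\{y:|y_a|\le\|p_a\|_{L^\infty}\text{ for all }a\}$, which is a compact convex subset of complex $\ell^1$. By dominated convergence $p$ solves the adjoint equation in $\ell^1$, so $p(t)=e^{A^\top(T-t)}p(T)$. Define the bounded functions

$$\varphi(t):=C^\top p(t),\qquad f(t):=\big(\psi(A)C\big)^\top p(t)=\psi(-\tfrac d{dt})\varphi(t).$$

*Step 2: all mean values vanish.* Fix $\omega\in\mathbb R$. The averages $v_T:=\frac1T\int_0^Te^{\mathrm i\omega t}p(t)\,dt$ lie in $\mathcal K$ and satisfy $A^\top v_T=\mathrm i\omega v_T+O(1/T)$. Every limit point $v$ is thus summable and satisfies $A^\top v=\mathrm i\omega v$. By (c) we get $C^\top v=0$, and hence $(\psi(A)C)^\top v=\psi(\mathrm i\omega)C^\top v=0$. Therefore $e^{\mathrm i\omega t}\varphi(t)$ and $e^{\mathrm i\omega t}f(t)$ have mean value zero for every $\omega$.

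*Step 3: recurrence.* For $a,b\ge0$ and $0\le t\le T$, Assumption 2 gives

$$|f(t+a)-f(t+b)|\le c_1\|p(T+a)-p(T+b)\|_1. \tag{3}$$

Cover $\mathcal K$ by $n$ sets of diameter at most $\varepsilon$, and take any $n+1$ shifts. For every integer $T$, two of these shifts $a,b$ put $p(T+a)$ and $p(T+b)$ in the same set. One pair does so for infinitely many $T$. By (3), the two corresponding translates of $f$ are uniformly within $c_1\varepsilon$. The translates of $f$ are therefore totally bounded, and Theorem 1 with Step 2 yields $f(t)\to0$.

Choose $t_n\uparrow\infty$ such that $p(t_n)$ converges in $\ell^1$. Apply (3) with $T=t_n$, $a=0$ and $b=t_m-t_n$. Letting $m\to\infty$ and then $n\to\infty$ gives $f\equiv0$.

Hence $\varphi$ is a combination of functions $t^le^{-\lambda t}$ with $\operatorname{Re}\lambda\le0$. Being bounded, it is a trigonometric polynomial, and Step 2 forces $\varphi\equiv0$. This contradicts $\varphi(0)=1$.

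*Step 4: the controller.* For any $\varepsilon>0$ we can now choose $\xi$ whose residual $\phi=\dot\xi-A\xi$ has norm at most $\varepsilon$ in $E$. Extend the pairs $(\xi^a,k^a)$ of Assumption 1 by zero after time $1$, and define the finite sums

$$\zeta:=\xi-\sum_a\phi_a*\xi^a,\qquad k:=-\sum_a\phi_a*k^a.$$

Then $\dot\zeta=A\zeta+Bk$ and $\zeta(0)=C$, and both $\zeta$ and $k$ have bounded support in space and time. Each scalar input appears in at most $n_0$ of the $k^a$, where $n_0$ does not depend on $\varepsilon$. Every component of $k$ thus has $L^1$ norm at most $n_0c_0\varepsilon$, which is at most $1/\rho$ for small $\varepsilon$. The control $u=k*w$ is then admissible, and it produces the bounded, finitely supported solution $X=\zeta*w$. ∎

Theorem 2 solves Problem 1 by a Hautus-type test. A resonant attack pumps a mode at a rate proportional to $\rho$. If the mode is summable, all the actuators together have only finite authority over it. The theorem says that nothing else can prevent a quarantine. The duality in Step 1 follows the tradition of $L^1$ optimal control [11], and the conclusion is an amplitude counterpart of null controllability with vanishing energy [12].

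We now specialize to oscillators. Let $(Lq)_i:=\sum_{j\sim i}a_{ij}(q_i-q_j)$, with bounded weights $a_{ij}=a_{ji}>0$, and consider

$$m_i\ddot q_i+\gamma_i\dot q_i+\kappa_iq_i+(Lq)_i=u_i+\delta_{io}w. \tag{4}$$

Here the $m_i$ lie in a compact subset of $(0,\infty)$, and $\gamma_i,\kappa_i\ge0$ are bounded. We call a sequence $v$ a *mode* if, for some real $\omega$, we have $(-\omega^2m_i+\mathrm i\omega\gamma_i+\kappa_i)v_i+(Lv)_i=0$ for all $i$.

**Corollary 1.** In network (4), every zone $S$ and every mode $v$ satisfy

$$\rho|v_o|\le\sum_{i\in S^+}|v_i|. \tag{5}$$

Every amplitude can be quarantined if and only if all summable modes vanish at $o$.

*Proof.* Use the states $(q_i,m_i\dot q_i)$. The solutions of $A^\top\tilde v=\mathrm i\omega\tilde v$ are $\tilde v_i=((\mathrm i\omega m_i+\gamma_i)v_i,\,v_i)$, where $v$ is a mode. So (2) becomes (5). Assumption 1 holds because the coupling enters through the actuators. Along the free impulse response, the energy $\sum_i(m_i\dot q_i^2+\kappa_iq_i^2)+q^\top Lq$ does not increase. It bounds $\dot q$ and $(L+\operatorname{diag}\kappa_i)q$ in $\ell^2$, hence also $\ddot q$. Assumption 2 thus holds with $\psi(s)=s$, and Theorem 2 applies. ∎

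## 4 Size of quarantine zones

Theorem 2 gives no bound on the zone. We now address Problem 2 for the linearized dynamics of power networks.

### 4.1 Damped networks

Bus $i$ has an angle $q_i$, an inertia $m_i$ and a real rational damping $D_i(s)$, which may include turbine and governor dynamics. In transfer function notation,

$$Z_i(s)q_i+(Lq)_i=u_i+\delta_{io}w,\qquad Z_i(s):=m_is^2+sD_i(s). \tag{6}$$

The state of a bus consists of $q_i$, of $\dot q_i$ if $m_i>0$, and of a minimal realization of $D_i$. Only the buses in a set $\mathcal A$ are actuated, so $u_i=0$ for $i\notin\mathcal A$.

**Assumption 3.** There is $\beta\ge1$ such that:

- $\sum_ja_{ij}\le\beta$ and $m_i\in\{0\}\cup[1/\beta,\beta]$ for all $i$;
- $|D_i(s)|\le\beta$ whenever $\operatorname{Re}s\ge-1/\beta$ or $|s|\ge\beta$;
- $\operatorname{Re}D_i(s)\ge1/\beta$ whenever $\operatorname{Re}s\ge0$;
- every connected set of unactuated buses has at most $\beta$ elements.

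The third item is strict passivity, of the kind used in scale-free frequency control [13]. Constant damping $D_i\equiv\gamma_i\in[1/\beta,\beta]$ is the simplest case. Note that $D_i$ and $1/(m_is+D_i)$ are proper and stable. Hence bounded angles and inputs imply a bounded state.

Our zones come from the divisible sandpile of Levine and Peres [14]. Start from a finitely supported mass distribution $\sigma\ge0$. Each actuated bus keeps a mass of at most $b$, the other buses keep nothing, and every bus passes its excess to its neighbors. By Lemma 1, the outcome is described by the unique finitely supported $g=g[\sigma,b]\ge0$ such that

$$0\le\sigma-Lg\le b\mathbf 1_{\mathcal A},\qquad\text{with equality on the right wherever }g>0. \tag{7}$$

The *sandpile cluster* $\mathcal P_m$ is the support of $g[me_o,1]$. It contains at most $m$ actuated buses, and at most $(1+\beta\Delta)m+\beta$ buses in total.

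A sandpile is a static power flow that absorbs a constant attack. To handle all attacks we must control oscillations, for which there is no maximum principle. The next result is the key step. It is a form of the diffusion phenomenon for damped waves, which is known in Hilbert space norms [15]. We need instead a *relative* error at *each bus*, uniformly over graphs. We write $L_S$ for the principal submatrix of $L$ on $S$, and $Z:=\operatorname{diag}Z_i$.

**Proposition 2.** Let Assumption 3 hold, and let $S\ni o$ be a finite or infinite set of buses. Let $H=L_S+V$, where $V$ is diagonal with entries in $[0,\Lambda]$. Let $\xi$ be the inverse Laplace transform of $(Z(s)+H)^{-1}e_o$. For every integer $K\ge1$ there is $c\ge1$, depending only on $\beta,\Lambda,K$, such that:

(a) $\|\xi(t)\|_2\le c$ and $|\xi_i(t)|\le c\,e^{ct}2^{-\operatorname{dist}(i,o)}$ for all $t>0$;

(b) if $y\ge0$ is bounded and $Hy\ge\rho e_o$, then for all $\tau\ge1$ and $i\in S$,

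$$\rho\int_\tau^\infty|\xi_i(t)|\,dt\le(1+c\tau^{-1/2})\,y_i+c\rho\tau^{-K}. \tag{8}$$

*Proof.* Let $W:=Z+H$, $\Gamma:=\operatorname{diag}D_i(0)$ and $Q(s):=(s\Gamma+H)^{-1}$. By Lemma 2, $W^{-1}$ is analytic with $\ell^2$ operator norm at most $4\beta/|s|$ on a sector $\Sigma=\{s\ne0:|\arg s|\le\frac\pi2+\theta\}$. The same holds for $Q$, which is the special case of zero inertia and constant damping.

Let $\hat f$ be analytic on $\Sigma$ with $\|\hat f(s)\|_2\le c|s|^a$. For $t>0$, define $f(t):=\frac1{2\pi\mathrm i}\int e^{st}\hat f(s)\,ds$ along the boundary of $\Sigma\cap\{|s|\ge1/t\}$. For $a\le-1$ this is the usual inverse Laplace transform. By Cauchy's theorem the radius $1/t$ may be replaced by any other, so multiplying $\hat f$ by $s$ differentiates $f$. Rescaling $s$ by $t$ gives

$$\|f^{(J)}(t)\|_2\le c_J\,t^{-a-1-J}\qquad\text{for all }J\ge0. \tag{9}$$

With $a=-1$, this is the first bound in (a). The second follows by inverting on the circle $|s|=s_1$ of Lemma 2.

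*The diffusive term.* The inverse transform of $Q$ is $P(t)=e^{-t\Gamma^{-1}H}\Gamma^{-1}$. Its entries are nonnegative because the off-diagonal entries of $H$ are nonpositive. Let $h(t):=P(t)e_o$. For every $T$,

$$\rho\int_0^Th\,dt\le\int_0^TP(t)Hy\,dt=y-e^{-T\Gamma^{-1}H}y\le y. \tag{10}$$

*Expansion.* Let $Y(s):=Z(s)-s\Gamma$. Uniformly on $\Sigma$,

$$Y(s)=O(|s|^2)\qquad\text{and}\qquad Y(s)=\sum_{l=2}^{K+1}s^lE_l+O(|s|^{K+2}),$$

where the Taylor coefficients $E_l$ are diagonal and satisfy $|E_l|\le c\Gamma$ entrywise. For $|s|\le1/(2\beta)$ this follows from Cauchy's estimates, and for larger $|s|$ from $|D_i|\le\beta$ on $\Sigma$. Insert this expansion into the sum in the identity

$$W^{-1}=\sum_{k=0}^K(-QY)^kQ+(-QY)^{K+1}W^{-1}.$$

The last term, and every product containing a Taylor remainder, is $O(|s|^a)$ for some $a\ge K$. By (9), these terms contribute $O(t^{-K-1})$ for $t\ge1$. Up to this error, $\xi-h$ is a finite sum of terms $\pm f^{(l)}$, where

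$$\hat f=QE_{l_1}Q\cdots E_{l_k}Qe_o,\qquad 1\le k\le K,\qquad l=l_1+\dots+l_k\ge2k.$$

*Estimate of one term.* Since $P\ge0$, $|E_l|\le c\Gamma$ and $P(t)\Gamma P(t')=P(t+t')$, the convolution defining $f$ satisfies $|f_i(t)|\le c\,t^kh_i(t)$. Also, (9) with $a=-k-1$ gives $|f_i^{(J)}(t)|\le c_Jt^{k-J}$. For $t\ge1$, apply Lemma 3 on $[t,2t]$ with $\ell=t^{3/4}$:

$$\int_t^{2t}|f_i^{(l)}|\le c\,t^{k-3l/4}\int_t^{2t}h_i+c\,t^{k-3l/4}\,t^{1-J/4}.$$

Here $k-3l/4\le-1/2$. Choosing $J>\max\{l,4K+4\}$ and adding the terms, we obtain

$$\int_t^{2t}|\xi_i-h_i|\le c\,t^{-1/2}\int_t^{2t}h_i+c\,t^{-K}.$$

Summing over $t=2^n\tau$, $n\ge0$, and using (10) proves (8). ∎

We can now state the main result on the size of zones.

**Theorem 3.** Let network (6) satisfy Assumption 3.

(a) Every zone $S$ for amplitude $\rho$ satisfies $|S^+\cap\mathcal A|\ge\rho$.

(b) Assume that $|\mathbb B(o,r)|\le\nu r^\nu$ for all $r\ge1$. Let $\varepsilon\in(0,1)$ and $\rho\ge\rho_0(\varepsilon,\beta,\Delta,\nu)$. Then there is a connected set $S'\ni o$ with $|S'|\le\rho^\varepsilon$ such that

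$$S=\mathcal P_{(1+\varepsilon)\rho}\cup S'$$

is a zone for amplitude $\rho$. It is enforced by a static linear feedback in which each bus uses only its own angle or those of its neighbors.

In particular, under the growth condition, $N(\rho)=\Theta(\rho)$ and some zone contains at most $(1+o(1))\rho$ actuated buses.

*Proof.* (a) Take $w\equiv\rho$ and sum (6) over $S^+$. The Laplacian terms cancel because $q$ is supported in $S$. Hence the bounded quantity $\sum_{i\in S}(m_i\dot q_i+D_i(s)q_i)$ has derivative at least $\rho-|S^+\cap\mathcal A|$, so this number cannot be positive.

(b) Define $\eta$ by $1-3\eta=1/(1+\varepsilon)$, and let $\delta:=\eta/\beta$. Let $c$ be the constant of Proposition 2 for $\Lambda=1/\delta$ and an integer $K>2\nu/\varepsilon$. Set

$$\tau:=\rho^{\varepsilon/(2\nu)},\qquad r:=\lceil2(c+1)\tau\rceil,\qquad\mathcal B:=\mathbb B(o,r).$$

*The zone.* Let $g:=g[\rho e_o,1-3\eta]+g[\mathbf 1_{\mathcal B},\eta]$, and let $S$ be its support. By scaling, the first summand has support $\mathcal P_{(1+\varepsilon)\rho}$. Call $S'$ the support of the second. If that summand vanished at a bus of $\mathcal B$, then (7) would give $1\le\eta$. So $S'$ contains $\mathcal B$. By Lemma 1, $S'$ is connected and $|S'|=O(|\mathcal B|)=O(\rho^{\varepsilon/2})$, which is at most $\rho^\varepsilon$ for large $\rho$. Adding the two inequalities (7) gives

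$$Lg\ge\rho e_o-\phi,\qquad\text{where }\phi:=(1-2\eta)\mathbf 1_{\mathcal A\setminus\mathcal B}. \tag{11}$$

*The feedback.* For $i\in S$, let $y_i:=g_i+\delta$ and $V_i:=\phi_i/y_i\le\Lambda$. Apply

$$u_i=-V_iq_i\quad\text{for }i\in S,\qquad\qquad u_i=-\sum_{j\in S,\ j\sim i}a_{ij}q_j\quad\text{for }i\notin S. \tag{12}$$

The buses outside $S$ stay at zero. Inside $S$ we get $q=\xi*w$, with $\xi$ as in Proposition 2 for $H=L_S+V$. Since $L\mathbf 1_S\ge0$ on $S$, inequality (11) gives

$$Hy=Lg+\delta L\mathbf 1_S+\phi\ge\rho e_o\quad\text{on }S.$$

Hence (8) holds, every $\xi_i$ is integrable, and the state is bounded.

*Admissibility.* Let $i\in S$ with $\operatorname{dist}(i,o)\ge r$. Proposition 2(a) gives $\int_0^\tau|\xi_i|\le e^{c\tau}2^{-r}\le e^{-\tau}$. Since $y_i\ge\delta$ and $\rho\tau^{-K}\to0$, for large $\rho$ we have

$$\sup_t|q_i(t)|\le\rho\|\xi_i\|_{L^1}\le\rho e^{-\tau}+(1+c\tau^{-1/2})y_i+c\rho\tau^{-K}\le(1+\eta)y_i. \tag{13}$$

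In $S$, the control vanishes on $\mathcal B$ and at unactuated buses. At the other buses of $S$, (13) gives $|u_i|\le(1-2\eta)(1+\eta)\le1$.

For $i\notin S$, inequality (11) reads $\sum_ja_{ij}g_j\le\phi_i$. If $i$ is unactuated, it therefore has no neighbor in $S$, and $u_i=0$. If $i$ is actuated, its neighbors are at distance at least $r$ from $o$, because $i\notin\mathcal B$. Then (13) gives

$$|u_i|\le(1+\eta)(1-2\eta+\beta\delta)=1-\eta^2\le1.$$

This proves (b). The last assertion follows from (a), (b), the size of $\mathcal P_m$ and $|S^+|\le(\Delta+1)|S|$. ∎

Part (a) is the power balance against a constant attack. Part (b) says that arbitrary attacks, including resonant ones, cost asymptotically no more, up to the layer of buses bordering the zone. Inertia and damping affect only $\rho_0$ and the small set $S'$, where oscillations are left to die out. Feedback (12) does not need to measure $w$, and it uses no actuator at the attacked bus.

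On $\mathbb Z^d$ with $o=0$, let $R(\rho)$ be the least radius of a Euclidean ball centered at $0$ that contains a zone. Let $\omega_d$ be the volume of the unit ball.

**Corollary 2.** On $\mathbb Z^d$, $d\ge2$, with unit weights and all buses actuated, Assumption 3 implies $R(\rho)=(1+o(1))(\rho/\omega_d)^{1/d}$.

*Proof.* The lower bound follows from Theorem 3(a) by counting lattice points. By [14, Theorem 1.3], the fully occupied sites of the sandpile of mass $m$, which include $\mathcal P_m$, lie within distance $(m/\omega_d)^{1/d}+O(1)$ of the origin. The connected set $S'$ lies within distance $\rho^\varepsilon$. Take $\varepsilon<1/d$ arbitrarily small. ∎

Without a growth condition, the ball $\mathcal B$ may be too large. A quadratic bound still holds.

**Theorem 4.** Let network (6) satisfy Assumption 3, with all buses actuated. Then $N(\rho)\le\rho^{2+o(1)}$, uniformly over networks with given $\beta$ and $\Delta$.

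*Proof.* Fix $\varepsilon\in(0,1)$, and let $c$ be the constant of Proposition 2 for $\Lambda=1$ and an integer $K>1/\varepsilon$. Set

$$\tau:=\rho^\varepsilon,\qquad\delta:=\frac1{6\beta},\qquad b:=\frac{\delta}{4c\rho\tau},\qquad g:=g[\rho e_o,b].$$

On the whole graph, let $y_i:=g_i+\delta$, $V_i:=b/y_i$ and $H:=L+V$. Then $Hy=Lg+b\ge\rho e_o$. Let $\xi$ be as in Proposition 2, and let $\alpha_i:=\rho\int_0^\tau|\xi_i|$. For large $\rho$, the proposition gives

$$\|\alpha\|_2\le c\rho\tau\qquad\text{and}\qquad\rho\|\xi_i\|_{L^1}\le\alpha_i+2y_i.$$

Let $S_0:=\{o\}\cup\{g>0\}\cup\{\alpha>\delta\}$ and $S:=S_0^+$. Then

$$|S|\le(\Delta+1)\big(1+\rho/b+(c\rho\tau/\delta)^2\big)=O(\rho^{2+2\varepsilon}).$$

The bounded trajectory $q=(\mathbf 1_S\xi)*w$ solves (6) with $u=k*w$, where

$$k=-\mathbf 1_SV\xi+(L\mathbf 1_S-\mathbf 1_SL)\xi.$$

The second term involves $\xi_j$ only at endpoints $j$ of edges leaving $S$. These lie outside $S_0$, so $\rho\|\xi_j\|_{L^1}\le3\delta$. Hence

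$$\rho\|k_i\|_{L^1}\le V_i\alpha_i+2b+3\beta\delta\le\tfrac14+2b+\tfrac12\le1,$$

and the control is admissible. ∎

Section 5.3 shows that the exponent $2$ cannot be lowered.

### 4.2 The undamped planar lattice

By Corollary 2, any uniform positive damping gives $R(\rho)\sim\sqrt{\rho/\pi}$ on $\mathbb Z^2$. We now remove the damping.

**Theorem 5.** Consider $\ddot q+Lq=u+we_0$ on $\mathbb Z^2$, with unit weights and all nodes actuated. There is a constant $c$ such that for all $\rho\ge2$,

$$\frac{\rho-1}{\sqrt2}-1\le R(\rho)\le c\,\rho\log\rho.$$

*Proof.* We use the well-known eigenfunction defined by $v_{(j,j)}=(-1)^j$ and $v=0$ off the diagonal. It satisfies $Lv=4v$, so it is a mode with $\omega=2$. If a zone $S$ lies in the disc of radius $R$, then $S^+$ contains at most $\sqrt2(R+1)+1$ diagonal nodes. Inequality (5) gives the lower bound.

For the upper bound, let $G(t):=\sum_{n\ge0}(-L)^ne_0\,t^{2n+1}/(2n+1)!$ be the free impulse response. Only the terms with $n\ge\operatorname{dist}(i,0)$ reach node $i$, and $\|L\|\le8$. Hence $|G_i(t)|\le e^{4t}2^{-\operatorname{dist}(i,0)}$.

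Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $T\ge2$, let $S:=\mathbb B(0,\lceil14T\rceil)$ and $\xi(t):=\chi(t/T)\mathbf 1_SG(t)$. Then $\xi(0)=0$ and $\dot\xi(0)=e_0$. So $q=\xi*w$ is a bounded solution supported in $S$ for the control $u=k*w$, where

$$k:=\ddot\xi+L\xi=\mathbf 1_S\Big(\frac2T\chi'\dot G+\frac1{T^2}\chi''G\Big)+\chi\,(L\mathbf 1_S-\mathbf 1_SL)G.$$

At the endpoints of edges leaving $S$ we have $|G_i(t)|\le e^{-T}$ for $t\le2T$. Together with Lemma 4, this gives $\|k_i\|_{L^1}\le c\,T^{-1}\log T$ for all $i$. The control is thus admissible when $T$ is a large multiple of $\rho\log\rho$. ∎

An attack at frequency $2$ excites a wave that lives on one diagonal. Only the actuators on that diagonal can oppose it, so against this attack the plane is no better than a line.

## 5 Examples

### 5.1 A chain with one light mass

Take (4) on $\mathbb Z$ with unit weights and $\gamma_i=\kappa_i=0$. If all masses equal $1$, the Fourier transform shows that there is no nonzero summable mode. By Corollary 1, every amplitude can be quarantined. The same holds on $\mathbb Z^d$.

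Now give the attacked node $0$ of the chain a mass $m<1$, and let $z:=m/(2-m)$. The classical defect mode $v_j=(-z)^{|j|}$ has $\omega^2=(1+z)^2/z$ and $\|v\|_1=1/(1-m)$. By (5), no zone exists for $\rho\ge1/(1-m)$. A mass defect of one percent thus caps the amplitude at $100$, however many actuators are available.

### 5.2 A disordered chain

Take the uniform undamped chain and add springs $\kappa_i$ that are independent and uniform on $[0,\varepsilon]$. Almost surely, $L+\operatorname{diag}\kappa_i$ has an orthonormal basis of exponentially decaying eigenvectors [16]. At every node, one of them is nonzero. Hence, however small $\varepsilon>0$ is, every node has a finite amplitude beyond which no quarantine is possible.

### 5.3 A lightly damped tree

Take (4) on the $3$-regular tree with unit weights and masses, $\kappa_i=0$ and $\gamma_i=\gamma\in(0,1/\sqrt3)$. This network satisfies the hypotheses of Theorem 4. For $\omega=\sqrt3$, the radial sequence $v_i=\phi_{\operatorname{dist}(i,o)}$ is a mode when

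$$\phi_0=1,\qquad3\phi_1=\mathrm i\sqrt3\gamma,\qquad2\phi_{n+1}+\phi_{n-1}=\mathrm i\sqrt3\gamma\,\phi_n.$$

The characteristic roots are distinct, so $|\phi_n|\le cz^n$ with

$$z:=\tfrac14\big(\sqrt{8+3\gamma^2}+\sqrt3\gamma\big)\in(2^{-1/2},1).$$

Let $\alpha:=\log_2(2z)\in(\frac12,1)$. Splitting any set of $n$ nodes at distance $\log_2n$ from $o$ shows that the sum of $|v_i|$ over this set is at most $cn^\alpha$. Then (5) yields

$$N(\rho)\ge c'\rho^{1/\alpha}\qquad\text{for some }c'>0.$$

The exponent $1/\alpha$ exceeds $1$ and tends to $2$ as $\gamma\to0$. The growth condition of Theorem 3 therefore cannot be dropped, and the exponent in Theorem 4 is optimal.

## 6 Conclusion

In locally controllable, marginally stable networks, summable undamped modes are the only obstruction to quarantining a loss of control. In damped swing networks of polynomial growth with bounded unactuated clusters, the smallest zone grows linearly with the attack, and a static sandpile computation provides a zone and its controller. Exponential growth of the graph, or the absence of damping, can make the zone much larger.

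Several questions remain open. Our laws are asymptotic in $\rho$, so they give no numerical verdict on a small system such as the IEEE 39-bus network. Theorem 3 does not cover unbounded clusters of unactuated buses. The states inside a zone are bounded but need not be small, so nonlinear power flows and line limits require further work. Finally, we do not know whether the logarithm in Theorem 5 is necessary.

## Appendix A Supporting lemmata

The first lemma adapts the construction of [14] to weighted graphs with unactuated buses.

**Lemma 1.** Let Assumption 3 hold, let $\sigma\ge0$ be finitely supported, and let $b>0$. There is a unique finitely supported $g\ge0$ satisfying (7). Every component of its support meets $\operatorname{supp}\sigma$. The support has at most $\|\sigma\|_1/b$ actuated buses, and at most $(1+\beta\Delta)\|\sigma\|_1/b+\beta|\operatorname{supp}\sigma|$ buses in total.

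*Proof.* Let $\phi:=b\mathbf 1_{\mathcal A}$ and $g^0:=0$. Define

$$\mu^n:=\sigma-Lg^n,\qquad g^{n+1}:=g^n+\beta^{-1}\max\{\mu^n-\phi,0\}.$$

Since $\sum_ja_{ij}\le\beta$, we have $\mu^{n+1}\ge\min\{\mu^n,\phi\}$. By induction, $\mu^n\ge0$ everywhere and $\mu^n\ge\phi$ on $\operatorname{supp}g^n$. The total mass of $\mu^n$ is $\|\sigma\|_1$, which bounds the number of actuated buses in the support.

A bus enters the support only if it lies in $\operatorname{supp}\sigma$ or has a neighbor already in the support. So every component meets $\operatorname{supp}\sigma$. Consequently, an unactuated cluster that meets the support either meets $\operatorname{supp}\sigma$ or is adjacent to an actuated bus of the support. This gives the total count.

The supports therefore increase to a finite set $S$. Since the graph is infinite and connected, $L_S$ is positive definite with nonpositive off-diagonal entries, so $L_S^{-1}\ge0$. From $L_Sg^n\le\sigma$ on $S$ we see that the increasing sequence $g^n$ is bounded. It converges, its increments tend to zero, and its limit satisfies (7).

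Let $g,g'$ be two solutions, with $\mu=\sigma-Lg$ and $\mu'=\sigma-Lg'$. Then

$$(g-g')^\top L(g-g')=-g^\top(\phi-\mu')-g'^\top(\phi-\mu)\le0,$$

so $g=g'$. ∎

**Lemma 2.** In the setting of Proposition 2, let $W:=Z+H$. There are $s_1\ge\beta$ and $\theta\in(0,\pi/2)$, depending only on $\beta$ and $\Lambda$, with the following properties. On $\Sigma\cup\{|s|\ge s_1\}$ we have $|D_i(s)|\le\beta$ and $\|W(s)^{-1}\|\le4\beta/|s|$. For $|s|\ge s_1$ we also have $|(W(s)^{-1}e_o)_i|\le4\beta\,2^{-\operatorname{dist}(i,o)}/|s|$.

*Proof.* We have $\|H\|\le2\beta+\Lambda$ and $D_i(\infty)\ge1/\beta$. The Schwarz lemma gives $|D_i(s)-D_i(\infty)|\le2\beta^2/|s|$ for $|s|\ge\beta$. Whether $m_i=0$ or $m_i\ge1/\beta$, we can thus choose $s_1$ such that $\|Z^{-1}\|\le2\beta/|s|$ and $\|Z^{-1}H\|\le1/2$ for $|s|\ge s_1$. In this region both bounds follow from $W^{-1}=\sum_k(-Z^{-1}H)^kZ^{-1}$, because the $k$-th term only connects buses at distance at most $k$.

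For $\operatorname{Re}s\ge0$ and $s\ne0$,

$$\operatorname{Re}\frac{v^*W(s)v}{s}=\sum_i\operatorname{Re}\big(m_is+D_i(s)\big)|v_i|^2+v^*Hv\,\operatorname{Re}\frac1s\ge\frac{\|v\|_2^2}{\beta}.$$

So $W(s)$ is invertible, with $\|W(s)^{-1}\|\le\beta/|s|$.

By Cauchy's estimates, $W$ has a Lipschitz constant $c$ on $\{|s|\le s_1,\ \operatorname{Re}s\ge-1/(2\beta)\}$. Choose $\theta$ with $\theta\max\{s_1,c\}\le1/(2\beta)$. Every remaining point $s\in\Sigma$ lies in this set, within distance $\theta|s|$ of one of $s'=\pm\mathrm i|s|$. Then $\|W(s)-W(s')\|\le|s|/(2\beta)$, and hence $\|W(s)^{-1}\|\le2\beta/|s|$. ∎

**Lemma 3.** Let $0<l<J$ be integers, let $I$ be a bounded interval, and let $0<\ell\le|I|$. Every smooth $f$ satisfies

$$\|f^{(l)}\|_{L^1(I)}\le c_J\big(\ell^{-l}\|f\|_{L^1(I)}+\ell^{J-l}\|f^{(J)}\|_{L^1(I)}\big).$$

*Proof.* For $\ell=|I|=1$ this is the classical interpolation inequality [17, Chapter 5]. In general, cut $I$ into intervals of length between $\ell$ and $2\ell$, rescale each of them, and add. ∎

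**Lemma 4.** The impulse response $G$ in the proof of Theorem 5 satisfies $\int_0^{2T}(|G_i|+|\dot G_i|)\,dt\le c\log T$ for all $i\in\mathbb Z^2$ and $T\ge2$.

*Proof.* We transfer a bound from the Schrödinger propagator by conformal invariance of the Dirichlet integral. If $f$ has polynomial growth and Laplace transform $\hat f$, then Plancherel's theorem gives, for $a>0$,

$$\iint_{\operatorname{Re}s>a}|\hat f'(s)|^2\,dA=\pi\int_0^\infty t\,|f(t)|^2e^{-2at}\,dt. \tag{14}$$

Let $F(z):=((z+L)^{-1}e_0)_i$, so that $\hat G_i(s)=F(s^2)$. The map $s\mapsto s^2$ is injective on $\{\operatorname{Re}s>1/T\}$. If $|\operatorname{Im}s^2|\le T^{-2}$ there, then $|\operatorname{Im}s|\le\frac12\operatorname{Re}s$. The image is therefore contained in $\Omega_1\cup\Omega_2$, where

$$\Omega_1:=\{|\operatorname{Im}z|>T^{-2}\},\qquad\Omega_2:=\{|\operatorname{Im}z|\le T^{-2},\ \operatorname{Re}z\ge\tfrac34T^{-2}\}.$$

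By (14) and a change of variables,

$$\pi\int_0^\infty t\,G_i(t)^2e^{-2t/T}\,dt\le\iint_{\Omega_1\cup\Omega_2}|F'|^2\,dA. \tag{15}$$

The symbol of $L$ is at least $4|k|^2/\pi^2$ on $[-\pi,\pi]^2$. The Fourier representation of $F'$ then gives $|F'(z)|\le c/\operatorname{Re}z$ on $\Omega_2$, so this region contributes $O(1)$.

For $i=(i_1,i_2)$, the function $F(\mathrm is)$ is the Laplace transform of $-\mathrm i(e^{\mathrm itL}e_0)_i$. The latter has modulus $|J_{i_1}(2t)J_{i_2}(2t)|$, where $J_n$ is the Bessel function. By (14) and conjugate symmetry, $\Omega_1$ contributes

$$2\pi\int_0^\infty t\,J_{i_1}(2t)^2J_{i_2}(2t)^2e^{-2t/T^2}\,dt. \tag{16}$$

Let $t_0:=0$ and $t_n:=\sqrt{n^2-1/4}$ for $n\ne0$. We use $|J_n(t)|\le\min\{1,t^{-1/3}\}$ from [18], and $|t^2-t_n^2|^{1/4}|J_n(t)|\le\sqrt{2/\pi}$ from [19, Theorem 5 and (13)]. Together they give

$$tJ_n(t)^4\le\min\{1,|t-t_n|^{-1}\}.$$

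Since $2J_{i_1}^2J_{i_2}^2\le J_{i_1}^4+J_{i_2}^4$, the integral (16) is $O(\log T)$ uniformly in $i$.

Now (15) gives $\int_0^{2T}t\,G_i^2\,dt\le c\log T$. The Cauchy–Schwarz inequality on $[1,2T]$, together with $|G_i(t)|\le t$ on $[0,1]$, yields $\int_0^{2T}|G_i|\le c\log T$. The same bound holds for $\ddot G=-LG$, and then for $\dot G$ by Lemma 3 with $\ell=1$. ∎
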